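\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\tP}{\tilde P}
\newcommand{\hP}{\widehat{\tilde P}}
\newcommand{\hy}{\widehat{\tilde y}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Estimation of Heterogeneous Treatment Effects under Sharp Conditions on Nuisance Accuracy and Identification Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a partially linear model with an endogenous treatment and its interactions. For this model, Sun (2022) obtains an asymptotically normal debiased Smooth Minimum Distance estimator under strong identification and $o_p(n^{-1/4})$ nuisance rates. We center the kernel on the controls in both arguments and weaken both requirements. For a categorical instrument we find the exact minimax error as a function of the number of categories, the strength of the instrument and three nuisance errors. Besides a product of two errors, it contains an unavoidable term of order four. Our estimator attains this error. With consistent learners, it is uniformly consistent and asymptotically normal at the oracle rate whenever any estimator can be guaranteed to be. If there are between $\sqrt n$ and $n$ categories, and their first-stage effects are strong and drawn independently of the assignment mechanism, then nuisance rates of $o_p(n^{-1/8})$ suffice for $\sqrt n$ inference.
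\end{abstract}

\section{Introduction}

When the effect of an endogenous treatment varies with observed characteristics, a common specification interacts the treatment with a few covariates and lets the controls enter through an unknown function. Smooth Minimum Distance (SMD) estimators \citep{LP2013} fit such models from a conditional moment restriction, with no model for the first stage. \citet{AS2022} combine SMD with the transformation of \citet{Robinson1988}. \citet{Sun2022} adds a Neyman-orthogonal correction \citep{CCDDHNR2018} and obtains the D-RSMD estimator. The main result of that paper, Theorem 3.1, states that D-RSMD is $\sqrt n$ asymptotically normal if the singular values of its Jacobian stay away from zero and every nuisance function is estimated at the rate $o_p(n^{-1/4})$.

We determine how far these two conditions can be relaxed. Our estimator, the centered RSMD (C-RSMD) estimator, removes the conditional mean given the controls from both arguments of the kernel. Theorem \ref{thm:main} proves its asymptotic normality for general kernels, with finitely or infinitely many moments. Given standard moment bounds, Sun's assumptions are a special case of ours.

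The first gain concerns the nuisance functions. Take an instrument with $K$ values and strength $r$, so that $nr^2$ is the concentration parameter. Let $\delta$ be the error in the regressions of the outcome and the treatment on the controls. Let $\eta$ be the error of the instrument propensity score in its worst direction, and $\eta_0\le\eta$ its error in the direction of the first stage. We show that the minimax estimation error, truncated at one, has the exact order
\begin{equation}\label{eq:rate}
\underbrace{\frac1{\sqrt n\,r}+\frac{\sqrt K}{nr^2}}_{s_n}\;+\;\underbrace{\frac{\eta_0\delta}{r}+\frac{\eta^2\delta^2}{r^2}}_{\beta_n}.
\end{equation}
With consistent learners, a consistent estimator with a centered normal limit at the rate $s_n$ exists if and only if $s_n\to0$ and $\beta_n=o(s_n)$ (Theorem \ref{thm:sharp}). Only one direction of the propensity score enters the familiar product of errors. All other directions enter at order four, which is why rates of $o_p(n^{-1/8})$ can be enough (Corollary \ref{cor:eighth}).

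The second gain concerns identification. The Jacobian may vanish, at different speeds for different treatment parameters. In the categorical design we need only $nr^2/\sqrt K\to\infty$, and $K$ may exceed $n$. We also show that Sun's identification assumption always fails when the instrument vector is a single binary variable and the model has an interaction. Our theorem covers that design by letting the kernel depend on the interacted covariates.

The closest results we know are those of \citet{WCY2025} and \citet{ZLS2025}, on debiased continuous updating with $K$ weak moments. Both require $K=O(nr^2)$. The former allow nonlinear moments, but need $K^2/n\to0$ for bounded moments and nuisance rates faster than $n^{-1/4}$. The latter need $K^3/n\to0$, and their sparsity condition makes the product of $\delta$ and the total error of all $K$ propensity scores $o(n^{-1/2})$. \citet{SGB2025} use a learned instrument, under rate conditions that tighten as it weakens. \citet{Meng2026} studies robust tests with a fixed number of instruments. To our knowledge, the nuisance conditions given here, their necessity and the joint rate (\ref{eq:rate}) are new.

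Several ingredients are borrowed. Deleting own observations is the jackknife idea of \citet{AIK1999}. Without nuisance functions, the rate $s_n$ and the form of our variance estimator go back to \citet{CSHNW2012}, and the necessity of $nr^2/\sqrt K\to\infty$ to \citet{MS2022}. \citet{AL2014} treat kernel estimators under semi-strong identification. Conditionally centered kernels appear in \citet{ZPJS2011}, and cross-fitting over pairs in \citet{ET2022}. Our minimax formulation follows \citet{BKW2023} and \citet{JS2024}, and uses random-sign perturbations as in \citet{RTLV2009}.

The results have three limits. They concern a modified, cross-fitted estimator, whose variance we do not rank against that of D-RSMD. Optimality refers to rates, not constants. Finally, the lower bounds apply when only the accuracy of the learners is known; knowledge of a function class can help \citep{Gu2026}.

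Section \ref{sec:frame} defines the estimator and Section \ref{sec:large} gives its limit theory. Section \ref{sec:cat} treats categorical instruments and shows that the conditions are sharp. All proofs are in the Appendix.

\section{Framework and Motivation}\label{sec:frame}

We observe i.i.d.\ data $D_i=(y_i,W_i,X_i,Z_i)$, $i=1,\dots,n$, from a law that may change with $n$. The dimension of the controls $X_i$ is unrestricted. Let $X_{i1}$ be a subvector of $X_i$, and put $w_i=(1,X_{i1}')'$ and $P_i=W_iw_i\in\mathbb R^p$, with $p$ fixed. The model is
\begin{equation}\label{eq:model}
y_i=P_i'\theta_0+f_0(X_i)+\epsilon_i,\qquad E(\epsilon_i\mid X_i,Z_i)=0.
\end{equation}
Let $g_y(X)=E(y|X)$ and $g_P(X)=E(P|X)$. The residuals $\tilde y=y-g_y(X)$ and $\tP=P-g_P(X)$ satisfy $\epsilon=\tilde y-\tP'\theta_0$.

We write a kernel as an inner product of features $\phi(X,Z)$ in a real separable Hilbert space $\mathcal H$. Both may depend on $n$. Sun's kernel is $k(z-\bar z)=\int e^{it'(z-\bar z)}d\mu(t)$, where $\mu$ is symmetric and is normalized here to have mass one. It corresponds to $\phi(z)=(\cos t'z,\sin t'z)\in L_2(\mu;\mathbb R^2)$.

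A prime denotes an adjoint, so $h'h=\|h\|^2$ and $hh'$ is an operator. For operators, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L_2$ norm under the law of the data, and $n_2=n(n-1)$.

Define
\[
m(X)=E[\phi(X,Z)|X],\quad V=\phi(X,Z)-m(X),\quad \kappa_{jl}=V_j'V_l,\quad a=E[V\tP'],\quad A=a'a .
\]
Thus $a$ maps $\mathbb R^p$ to $\mathcal H$, and $A=E[\kappa_{12}\tP_1\tP_2']$. Our first-order condition is
\begin{equation}\label{eq:foc}
E[\Psi_{12}(\theta)]=0,\qquad \Psi_{jl}(\theta)=\kappa_{jl}\tP_j(\tilde y_l-\tP_l'\theta).
\end{equation}

Let $\Psi_{jl}=\Psi_{jl}(\theta_0)$, $U=n_2^{-1}\sum_{j\ne l}\Psi_{jl}$ and $\Sigma_\epsilon=E[\epsilon^2VV']$. By exogeneity, $E[\Psi_{jl}\Psi_{ik}']$ vanishes unless $k=l$ or $(i,k)=(l,j)$. Therefore
\begin{equation}\label{eq:Omega}
\Omega=\Var(U)=\frac1{n_2}\Big\{(n-2)\,a'\Sigma_\epsilon a+E[\Psi_{12}\Psi_{12}']+E[\Psi_{12}\Psi_{21}']\Big\}.
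\end{equation}
All three terms are positive semidefinite; for the last one, $u'E[\Psi_{12}\Psi_{21}']u=\|E[\epsilon(u'\tP)VV']\|_{\HS}^2$. The first term dominates when identification is strong and the kernel is fixed. We keep all three. Put
\[
\omega^2=\lambda_{\min}(\Omega),\quad \rho=\lambda_{\min}(A),\quad \bar a=a\Omega^{-1/2},\quad R=(\epsilon,\tP')',\quad \xi=|R|V,\quad\Sigma=E[\xi\xi'].
\]

\begin{asu}[Regularity]\label{as:reg}\leavevmode
\begin{enumerate}
\item[(a)] Model (\ref{eq:model}) holds, $y$, $P$, $\phi(X,Z)$ and $\xi$ are square integrable, and $\omega>0$.
\item[(b)] $\|\bar a'\Sigma\bar a\|=O(n)$ and $\|\Sigma\|_{\HS}=O(n\omega)$.
\item[(c)] $\|\Sigma\|=o(n\omega)$.
\item[(d)] $E|\bar a'\xi|^4=o(n^3)$, $E(\xi'\Sigma\xi)^2=o(n^5\omega^4)$ and $E(\xi_1'\xi_2)^4=o(n^6\omega^4)$.
\end{enumerate}
\end{asu}

Part (b) says that the variance of the score is not much smaller than the envelope $\xi$ suggests. Part (c) prevents a single eigendirection of the quadratic part of $U$ from dominating. Part (d) is a Lyapunov condition. Proposition \ref{prop:sun} and Corollary \ref{cor:cat} derive all of them from primitive conditions.

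\begin{asu}[Identification]\label{as:id}
$n\rho/\|\Sigma\|_{\HS}\to\infty$.
\end{asu}

Assumption 2 of \citet{Sun2022} requires instead a fixed positive lower bound on the singular values of
\[
A_S=E\Big[k(Z_j-Z_l)\Big\{\tP_j-\frac{g_{\tP}(X_l)}{g_\kappa(X_l)}\Big\}\tP_l'\Big],\qquad j\ne l,
\]
where $g_{\tP}(X_l)=E[\tP_jk(Z_j-Z_l)|X_l]$ and $g_\kappa(X_l)=E[k(Z_j-Z_l)|X_l]$.

\begin{prop}[Identification of $\theta_0$]\label{prop:id}
Let Assumption \ref{as:reg}(a) hold.
\begin{enumerate}
\item[(i)] If $A$ is nonsingular, then $\theta_0$ is the unique solution of (\ref{eq:foc}).
\item[(ii)] Take Sun's kernel, with $g_\kappa$ bounded away from zero. Then $\operatorname{rank}A_S\le\operatorname{rank}A$. If $Z$ takes $K$ values, both ranks are at most $K-1$.
\end{enumerate}
\end{prop}

So for binary $Z$ and $p\ge2$, the matrix $A_S$ is singular, whatever the dependence between $Z$ and $X$. The kernel must then involve the covariates, as it does in Section \ref{sec:cat} and in Sun's specifications with an interacted instrument.

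\begin{algorithm}[The C-RSMD estimator]\leavevmode
\begin{enumerate}
\item Split the sample into a fixed number $L\ge3$ of folds of nearly equal size.
\item For each unordered pair of folds, possibly equal, estimate $(g_y,g_P,m)$ from the data outside those folds. Estimates from an independent sample may be used instead.
\item Form $\hy=y-\hat g_y(X)$, $\hP=P-\hat g_P(X)$, $\hat V=\phi(X,Z)-\hat m(X)$ and $\hat\kappa_{jl}=\hat V_j'\hat V_l$. In a term indexed by $(j,l)$, all hats refer to the estimates that omit the folds of $j$ and $l$.
\item Compute
\[
\hat A=\frac1{n_2}\sum_{j\ne l}\hat\kappa_{jl}\hP_j\hP_l',\qquad \hat\theta=\hat A^{-1}\frac1{n_2}\sum_{j\ne l}\hat\kappa_{jl}\hP_j\hy_l ,
\]
and set $\hat\theta=0$ if $\hat A$ is singular.
\end{enumerate}
\end{algorithm}

One may take $\hat m(x)=\int\phi(x,z)\hat\pi(dz|x)$, where $\hat\pi$ estimates the law of $Z$ given $X$. Then $\hat\kappa_{jl}$ is computed from the kernel alone.

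The reason for centering both arguments is an exact bias formula. Let $\hat R=(\hy-\hP'\theta_0,\hP')'$. The errors $\Delta=\hat R-R$ and $\Delta_m=\hat V-V$ are functions of $X$. Expectations involving them are taken over a new observation, with the training data fixed. Since $E(V|X)=0$ and $E(R|X)=0$, the error $G=\hat V\hat R'-VR'$ has mean
\[
b=E[G]=E[\Delta_m\Delta'].
\]
Write $b=(b_\epsilon,b_P)$, where $b_\epsilon$ is the first column. The hatted version of the score then satisfies
\begin{equation}\label{eq:bias}
E[\hat\Psi_{12}(\theta_0)]=a'b_\epsilon+b_P'b_\epsilon .
\end{equation}
The first term involves $\Delta_m$ only through $a'\Delta_m$, and it shrinks with the strength of the instrument. The second is a product of four errors.

\section{Large Sample Theory}\label{sec:large}

Let $\hat U(\theta)=n_2^{-1}\sum_{j\ne l}\hat\Psi_{jl}(\theta)$. We estimate $\Omega$ by
\begin{equation}\label{eq:Ohat}
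\hat\Omega(\theta)=\frac1{n_2^2}\Big\{\sum_l\Big(\sum_{j\ne l}\hat\Psi_{jl}(\theta)\Big)\Big(\sum_{j\ne l}\hat\Psi_{jl}(\theta)\Big)'+\sum_{j\ne l}\hat\Psi_{jl}(\theta)\hat\Psi_{lj}(\theta)'\Big\}.
\end{equation}
The first sum is the analogue of Sun's variance formula. The second is needed when there are many weak moments. Let $\tilde\Omega$ be (\ref{eq:Ohat}) with $\Psi_{jl}$ in place of $\hat\Psi_{jl}(\theta)$. We begin with these infeasible quantities.

\begin{prop}[Asymptotic normality of the infeasible score]\label{prop:clt}
Under Assumption \ref{as:reg}, $\Omega^{-1/2}U\xrightarrow{d}N(0,I_p)$ and $\Omega^{-1/2}\tilde\Omega\,\Omega^{-1/2}\xrightarrow{p}I_p$.
\end{prop}

\begin{asu}[Nuisance estimation]\label{as:nuis}
For every pair of folds, $\Delta$, $\Delta_m$ and $G$ are square integrable and, with $N=E[GG']$,
\begin{enumerate}
\item[(a)] $\|\bar a'N\bar a\|=o_p(n)$ and $\|N\|_{\HS}=o_p(n\omega)$;
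\item[(b)] $\|\bar a'b\|=o_p(1)$ and $\|b\|^2=o_p(\omega)$.
\end{enumerate}
\end{asu}

Part (a) is a consistency requirement: $N$ must be negligible on the scale that Assumption \ref{as:reg}(b) allows for $\Sigma$. Part (b) controls the two terms of (\ref{eq:bias}).

\begin{theorem}[Consistency and asymptotic normality of the C-RSMD estimator]\label{thm:main}
Let Assumptions \ref{as:reg} and \ref{as:nuis} hold.
\begin{enumerate}
\item[(i)] $\hat U(\theta_0)'\hat\Omega(\theta_0)^{-1}\hat U(\theta_0)\xrightarrow{d}\chi^2_p$.
\item[(ii)] Suppose that Assumption \ref{as:id} also holds. Put $\Lambda=A^{-1}\Omega^{1/2}$ and $\hat{\mathcal V}=\hat A^{-1}\hat\Omega(\hat\theta)\hat A^{-1}$. Then $\|\Lambda\|\to0$,
\[
\Lambda^{-1}(\hat\theta-\theta_0)=\Omega^{-1/2}U+o_p(1)\xrightarrow{d}N(0,I_p),\qquad \Lambda^{-1}\hat{\mathcal V}(\Lambda^{-1})'\xrightarrow{p}I_p .
\]
\end{enumerate}
\end{theorem}

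Wald tests and $t$ tests based on $\hat{\mathcal V}$ are therefore valid. The user need not know the rate of convergence, which may differ across components of $\theta_0$. The next result shows that Sun's setting is covered, with no additional learner.

\begin{prop}[Sun's conditions are a special case]\label{prop:sun}
Take Sun's kernel and let (\ref{eq:model}) hold with $y$ and $P$ square integrable. Suppose that the singular values of $A_S$ are bounded away from zero, and that $g_y$, $g_P$ and $g_{\tP}$ can be estimated from any fixed fraction of the sample with $L_2$ error $o_p(n^{-1/4})$. Suppose also that $|\theta_0|$ and $E|R|^4$ are bounded, and that $E(\epsilon^2|X,Z)$ and $g_\kappa$ are bounded away from zero. Then an estimate $\hat m$ can be built from these learners so that Assumptions \ref{as:reg}--\ref{as:nuis} hold, and $\|\Lambda\|=O(n^{-1/2})$.
\end{prop}

\section{Application to a Categorical Instrument}\label{sec:cat}

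Let $Z\in\{1,\dots,K\}$, where $K\ge2$ may grow with $n$. This includes a binary lottery, assignment to examiners and a discretized continuous instrument. Let $\iota_z$ be the $z$th unit vector of $\mathbb R^K$, $\pi(X)=E(\iota_Z|X)$ and $g_W(X)=E(W|X)$. We use
\[
\phi(X,Z)=\sqrt K\,\iota_Z\otimes w,\qquad \hat m(X)=\sqrt K\,\hat\pi(X)\otimes w,\qquad \hat g_P=\hat g_Ww .
\]

\begin{asu}\label{as:cat}
Model (\ref{eq:model}) holds with $W\in\{0,1\}$. For a constant $B$:
\begin{enumerate}
\item[(a)] $1/B\le K\pi_z(X)\le B$ for all $z$, and $|y|,|w|,|\theta_0|\le B$;
\item[(b)] $\Var(W|X)$, $E(\epsilon^2|X,Z)$ and $\lambda_{\min}(E[ww'])$ are at least $1/B$;
\item[(c)] $|\hat g_y|\le B$, $0\le\hat g_W\le1$, and $\hat\pi$ is a probability vector.
\end{enumerate}
\end{asu}

We say that the estimates have \emph{accuracy} $(\delta,\eta_0,\eta)$ if
\begin{align*}
&\|\hat g_y-g_y\|_2\le\delta,\qquad\|\hat g_W-g_W\|_2\le\delta,\\
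&\|h'\Delta_m\|_2\le\eta_0\|h\|\ \text{ for all }h\in\operatorname{range}(a),\qquad \|h'\Delta_m\|_2\le\eta\|h\|\ \text{ for all }h .
\end{align*}
Thus $\eta_0$ measures the error in $a'm$, which is the counterpart of Sun's $g_{\tP}$. Both $\eta_0$ and $\eta$ can be taken no larger than the total error $\bar\eta=(E\|\Delta_m\|^2)^{1/2}$. What accuracy is attainable depends on the learner, and typically on $K$.

\subsection{Sufficient Conditions}

\begin{cor}\label{cor:cat}
Let Assumption \ref{as:cat} hold. Suppose that all the estimates have accuracy $(\delta,\eta_0,\eta)$, possibly random, with $\delta+\eta=o_p(1)$. The conclusions of Theorem \ref{thm:main} hold if
\begin{equation}\label{eq:suff}
\frac{n\rho}{\sqrt K}\to\infty,\qquad \eta_0\delta=o_p\Big(\frac1{\sqrt n}+\frac{\sqrt K}{n\|A\|^{1/2}}\Big),\qquad \eta^2\delta^2=o_p\Big(\sqrt{\frac\rho n}+\frac{\sqrt K}n\Big).
\end{equation}
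\end{cor}

There is no separate bound on $K$, and the first stage need not be estimable. The usual condition $\eta\delta=o_p(n^{-1/2})$ always implies the last two conditions in (\ref{eq:suff}), but it is often stronger than needed. For example, if $K=\sqrt n$ and the eigenvalues of $A$ have order $n^{-2/3}$, then $\eta\delta=o_p(n^{-5/12})$ suffices.

The gain is larger when $\eta_0$ is much smaller than $\eta$. This happens if the first-stage effects, such as the leniencies of examiners, are unrelated to the mechanism that assigns the instrument. The idea resembles that of \citet{KCFGI2015}, where direct effects of the instruments are uncorrelated with first-stage effects. Recall $s_n$ and $\beta_n$ from (\ref{eq:rate}).

\begin{cor}[Inference with $n^{-1/8}$ learners]\label{cor:eighth}
Let $K\to\infty$ and
\[
E(W|X,Z)=h_0(X)+h_1(X)\gamma_Z,\qquad 1/B\le h_1\le B .
\]
Suppose that $\gamma_1,\dots,\gamma_K$ are drawn independently before sampling, with mean zero, variance $r^2$ and $|\gamma_z|\le Br$, and that Assumption \ref{as:cat} holds for every draw. Suppose that $h_1$ and the law of $(X,Z)$ do not depend on $\gamma$, and that $\hat\pi$ uses only data on $(X,Z)$. Then one can take $\eta_0=O_p(\bar\eta/\sqrt K)$. The conclusions of Theorem \ref{thm:main} hold, under the joint law of $\gamma$ and the sample, if
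\[
s_n\to0,\qquad \delta+\bar\eta=o_p(1),\qquad \bar\eta\delta=o_p\big(\min\{\sqrt K\,rs_n,\ r\sqrt{s_n}\}\big).
\]
In particular, if $r$ is fixed, $\sqrt n\le K\le n$ and $\delta+\bar\eta=o_p(n^{-1/8})$, then $\hat\theta$ is $\sqrt n$ consistent and asymptotically normal.
\end{cor}

Here $A$ and $\Omega$ are computed given $\gamma$, and the errors of $\hat g_y$ and $\hat g_W$ may depend on $\gamma$ in any way. For a Lasso with $s_0$ relevant regressors out of $q_X$, the usual bound is $\delta^2=O_p(s_0\log q_X/n)$. The requirement on $\delta$ then reads $s_0=o(n^{3/4}/\log q_X)$, in place of Sun's $s_0=o(n^{1/2}/\log q_X)$.

\subsection{Necessity}

We now treat $\hat g=(\hat g_y,\hat g_W,\hat\pi)$ as given functions satisfying Assumption \ref{as:cat}(c), for instance from an auxiliary sample. Fix $p$ and $B\ge\max\{8,\sqrt p\}$, and let $X$ have at least one real coordinate besides those in $w$. Consider
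\[
n\ge3,\qquad K\ge2,\qquad 0<r\le1/20,\qquad 0\le\delta\le1,\qquad0\le\eta_0\le\eta\le1 .
\]
When $K=2$ we take $\eta_0=\eta$, since $\Delta_m$ then lies in the range of $a$ for nonsingular $A$. Let $\mathcal P(\hat g)$ be the set of laws that satisfy Assumption \ref{as:cat} and $r^2I\preceq A\preceq Br^2I$, and under which $\hat g$ has accuracy $(\delta,\eta_0,\eta)$.

\begin{theorem}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(i)] With constants depending only on $p$ and $B$,
\[
\sup_{\hat g}\ \inf_{\check\theta}\ \sup_{\mathcal P(\hat g)}\big(E|\check\theta-\theta_0|^2\big)^{1/2}\asymp\min\Big\{1,\ \frac1{\sqrt n\,r}+\frac{\sqrt K}{nr^2}+\frac{\eta_0\delta}r+\frac{\eta^2\delta^2}{r^2}\Big\}.
\]
The infimum is over all estimators. The rate is attained by projecting $\hat\theta$ on $\{|\theta|\le B\}$, which requires no knowledge of $r$, $\delta$, $\eta_0$ or $\eta$.
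\item[(ii)] Let the indices vary with $n$, with $\delta+\eta\to0$. The following statements are equivalent.
\begin{enumerate}
\item[(A)] $s_n\to0$ and $\beta_n/s_n\to0$.
\item[(B)] For every sequence $\hat g$ there is an estimator $\check\theta$ with this property: along every sequence of laws in $\mathcal P(\hat g)$, $\check\theta$ is consistent and $\Lambda_n^{-1}(\check\theta-\theta_0)\xrightarrow{d}N(0,I_p)$ for some nonrandom invertible matrices with $\|\Lambda_n\|=O(s_n)$.
\end{enumerate}
Under (A), the C-RSMD estimator has the property in (B).
\end{enumerate}
\end{theorem}

For fixed $r$ and $3\le K\le n$, the rate is $n^{-1/2}+\eta_0\delta+\eta^2\delta^2$. If only $a'm$ is learned, as in Sun's approach, then $\eta$ is of order one and the exponent $1/4$ for $\delta$ cannot be lowered. If all of $m$ is learned with $\eta=\delta$, the exponent $1/8$ cannot be lowered, even when $\eta_0=0$.

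\appendix
\section{Appendix: Proofs of the Theoretical Results}

Positive constants $c$ and $C$ do not depend on $n$. Under Assumption \ref{as:cat} they depend only on $p$ and $B$.

\subsection{A Bound for Bilinear Sums}

For a real array $x=(x_{jl})_{j\ne l}$, define
\[
\mathcal Q(x)=\frac1{n_2^2}\Big\{\sum_l\Big(\sum_{j\ne l}x_{jl}\Big)^2+\sum_{j\ne l}x_{jl}x_{lj}\Big\},\qquad
\|x\|_*^2=\frac1{n_2^2}\Big\{\sum_l\Big(\sum_{j\ne l}x_{jl}\Big)^2+\sum_{j\ne l}x_{jl}^2\Big\}.
\]
Then $\|\cdot\|_*$ is a norm, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Qstab}
|\mathcal Q(x+d)-\mathcal Q(x)|\le2\|x\|_*\|d\|_*+\|d\|_*^2 .
\end{equation}
For square-integrable $\mathcal H$-valued functions $F$ and $H$ of one observation, let $M_F=E[FF']$ and
\[
q(F,H)=\frac{(EF)'M_H(EF)}n+\frac{\tr(M_FM_H)}{n^2}.
\]

\begin{lemma}\label{lem:bil}
Let $\mathcal I,\mathcal J\subset\{1,\dots,n\}$. Put $x_{jl}=F_j'H_l$ for $j\in\mathcal I$, $l\in\mathcal J$, $j\ne l$, and $x_{jl}=0$ otherwise. Then
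\[
\Var\Big(\frac1{n_2}\sum_{j\ne l}x_{jl}\Big)\le C\{q(F,H)+q(H,F)\},\qquad E\|x\|_*^2\le Cq(F,H).
\]
\end{lemma}

\begin{proof}
With $F^\circ=F-EF$ and $H^\circ=H-EH$,
\[
F_j'H_l-(EF)'EH=(EF)'H_l^\circ+(EH)'F_j^\circ+(F_j^\circ)'H_l^\circ .
\]
After summation and division by $n_2$, each of the first two terms gives a sum of independent centered variables with weights at most $1/n$. Two terms of the third type are uncorrelated unless they involve the same two observations, and each has second moment at most $\tr(M_FM_H)$. This proves the first bound. For the second, use $E(F_1'H_2)^2=\tr(M_FM_H)$ and
\[
E\Big[\Big(\sum_{j\ne l}x_{jl}\Big)^2\,\Big|\,D_l\Big]\le n^2\{(EF)'H_l\}^2+nH_l'M_FH_l .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:id}}

Since $E[V\epsilon]=0$, we have $E[\Psi_{12}(\theta)]=A(\theta_0-\theta)$. This gives (i).

For (ii), $E(\tP|X)=0$ implies $a=E[\phi(Z)\tP']$. Hence $E[\tP_jk(Z_j-Z_l)|D_l]=a'\phi(Z_l)$ and $g_{\tP}=a'm$. With $\bar k(z)=E[k(Z-z)]$, we obtain
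\begin{equation}\label{eq:AS}
A_S=a'\,E\Big[\Big\{\phi(Z)-\frac{\bar k(Z)}{g_\kappa(X)}m(X)\Big\}\tP'\Big].
\end{equation}
Thus $\operatorname{rank}A_S\le\operatorname{rank}a=\operatorname{rank}A$. If $Z$ takes $K$ values, then $au=\sum_z\phi(z)E[1\{Z=z\}\tP'u]$. The $K$ coefficients sum to $E[\tP'u]=0$, so the range of $a$ has dimension at most $K-1$. \qed

\subsection{Proof of Proposition \ref{prop:clt}}

We use the martingale method of \citet{Hall1984}. Fix a unit vector $u\in\mathbb R^p$, and put
\[
\bar u=\Omega^{-1/2}u,\qquad\Gamma=V\tP'\bar u,\qquad\psi=V\epsilon,\qquad\alpha=E\Gamma=\bar au .
\]
Then $E\psi=0$, $M_\psi\preceq\Sigma$ and $M_\Gamma\preceq\Sigma/\omega^2$. Let
\[
x_{jl}=\bar u'\Psi_{jl}=\Gamma_j'\psi_l,\qquad v_l=\alpha'\psi_l,\qquad x_{jl}^\circ=x_{jl}-v_l .
\]
The variable $x^\circ_{12}$ has mean zero given either observation. We have $|v_l|\le|\bar a'\xi_l|$ and $|x_{12}|\le|\xi_1'\xi_2|/\omega$. Assumption \ref{as:reg} therefore gives
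\begin{equation}\label{eq:mom}
\begin{gathered}
Ev_1^2=O(n),\qquad Ev_1^4=o(n^3),\qquad Ex_{12}^2=O(n^2),\qquad Ex_{12}^4=o(n^6),\\
E\big[E(x_{12}^2|D_i)^2\big]=o(n^5),\quad i=1,2 .
\end{gathered}
\end{equation}
The same bounds hold for $x^\circ$, because $(x_{12}^\circ)^2\le2x_{12}^2+2v_2^2$.

Let $T^\circ$ be the integral operator on $L_2$ with kernel $x^\circ_{12}$. For functions $f$ and $g$ of unit norm,
\[
|E[f(D_1)x_{12}^\circ g(D_2)]|=|E[f(\Gamma-\alpha)]'E[g\psi]|\le\|M_\Gamma\|^{1/2}\|M_\psi\|^{1/2}.
\]
Thus $\|T^\circ\|\le\|\Sigma\|/\omega=o(n)$.

\emph{Normality.} Put $h_{jl}=(x_{jl}^\circ+x_{lj}^\circ)/n_2$ and $Y_l=v_l/n+\sum_{j<l}h_{jl}$. The $Y_l$ are martingale differences, $\sum_lY_l=\bar u'U$, and $\sum_lEY_l^2=1$. Given $D_l$, the $h_{jl}$ are independent and centered. Hence, by (\ref{eq:mom}),
\[
\sum_lEY_l^4\le C\Big\{n^{-3}Ev_1^4+n^2Eh_{12}^4+n^3E\big[E(h_{12}^2|D_1)^2\big]\Big\}\to0 .
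\]
Let $T$ be the operator with kernel $h$, so that $\|T\|=o(1/n)$. Let $H_{jk}=E(h_{j0}h_{k0}|D_j,D_k)$, where $D_0$ is an independent observation. This is the kernel of $T^2$. The sum of the conditional variances is
\[
\sum_lE(Y_l^2|D_1,\dots,D_{l-1})=\frac{Ev_1^2}n+\sum_j(n-j)\Big\{\frac2n(Tv)(D_j)+H_{jj}\Big\}+2\sum_{j<k}(n-k)H_{jk}.
\]
Its mean is one. The $H_{jk}$ with $j<k$ are uncorrelated, and $EH_{12}^2=\|T^2\|_{\HS}^2\le\|T\|^2Eh_{12}^2$. Its variance is therefore at most
\[
C\big\{n\|T\|^2Ev_1^2+n^3EH_{11}^2+n^4\|T\|^2Eh_{12}^2\big\}\to0 .
\]
For martingale differences, if $\sum_lEY_l^4\to0$ and the sum of the conditional variances tends to one in probability, then $\sum_lY_l\xrightarrow{d}N(0,1)$ \citep[Corollary 3.1]{HH1980}. The Cram\'er--Wold device gives the first claim.

\emph{Variance.} We have $\bar u'\tilde\Omega\bar u=\mathcal Q(x)$, which has mean one by (\ref{eq:Omega}). Expand
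\[
n_2^2\mathcal Q(x)=\sum_{j\ne l}(x_{jl}^2+x_{jl}x_{lj})+(n-1)(n-2)\sum_lv_l^2+2(n-2)\sum_{j\ne l}v_lx_{jl}^\circ+\sum_{j,k,l\text{ distinct}}x_{jl}^\circ x_{kl}^\circ .
\]
By the Hoeffding decomposition, the sum of a kernel $f$ over distinct $d$-tuples has variance at most $C\sum_{\mathcal S}n^{2d-|\mathcal S|}E[E(f|D_{\mathcal S})^2]$, where $\mathcal S$ ranges over the nonempty subsets of $\{1,\dots,d\}$. We apply this bound and (\ref{eq:mom}) to the four sums.

The first has variance $n^3o(n^5)+n^2o(n^6)$, and the second has variance $n^5o(n^3)$.

For the third, $E(v_2x_{12}^\circ|D_2)=0$ and $E[E(v_2x_{12}^\circ|D_1)^2]\le\|T^\circ\|^2Ev_1^2=o(n^3)$. Conditioning on $D_2$ and using Cauchy--Schwarz gives $E(v_2x_{12}^\circ)^2=o(n^4)$. The variance is thus $n^2\{n^3o(n^3)+n^2o(n^4)\}$.

For the fourth, take $f=x_{13}^\circ x_{23}^\circ$. Only sets $\mathcal S\supset\{1,2\}$ contribute. We have
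\[
E[E(f|D_1,D_2)^2]\le\|T^\circ\|^2E(x_{12}^\circ)^2=o(n^4),\qquad Ef^2=E\big[E\{(x_{13}^\circ)^2|D_3\}^2\big]=o(n^5).
\]
The variance is $n^4o(n^4)+n^3o(n^5)$.

All four variances are $o(n^8)$, so $\mathcal Q(x)\xrightarrow{p}1$. Since $\tilde\Omega$ is symmetric and $u$ is arbitrary, the second claim follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Call a \emph{block} the set of pairs $(j,l)$ with $j$ in one specified fold and $l$ in another, or the same, specified fold. Given the training data of a block, its observations are i.i.d.\ and its hatted functions are fixed. We apply Lemma \ref{lem:bil} and Markov's inequality conditionally in each block, and then add the $L^2$ blocks. We keep the notation of the preceding proof.

\emph{Step 1: the score.} Write $\hat V\hP'\bar u=\Gamma+G_1$ and $\hat V(\hy-\hP'\theta_0)=\psi+G_0$. Here $G_0$ is the first column of $G$, and $G_1=G(0,\bar u')'$. Thus
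\[
\|EG_0\|\le\|b\|,\qquad\|EG_1\|\le\|b\|/\omega,\qquad M_{G_0}\preceq N,\qquad M_{G_1}\preceq N/\omega^2 .
\]
The array $d_{jl}=\bar u'\{\hat\Psi_{jl}(\theta_0)-\Psi_{jl}\}$ is the sum of $F_j'H_l$ over the three pairs $(F,H)=(G_1,\psi)$, $(\Gamma,G_0)$ and $(G_1,G_0)$. For each pair, Assumptions \ref{as:reg} and \ref{as:nuis} give
\begin{align*}
|(EF)'EH|&\le\|\bar a'b\|+\|b\|^2/\omega=o_p(1),\\
q(F,H)+q(H,F)&\le\frac{\|\bar a'N\bar a\|}n+\frac{2\|b\|^2(\|\Sigma\|+\|N\|)}{n\omega^2}+\frac{2\|N\|_{\HS}(\|\Sigma\|_{\HS}+\|N\|_{\HS})}{n^2\omega^2}=o_p(1).
\end{align*}
Lemma \ref{lem:bil} yields $\bar u'\{\hat U(\theta_0)-U\}=o_p(1)$ and $\|d\|_*=o_p(1)$. Also $\|x\|_*=O_p(1)$, since $q(\Gamma,\psi)=O(1)$. By (\ref{eq:Qstab}) and Proposition \ref{prop:clt},
\begin{equation}\label{eq:step1}
\Omega^{-1/2}\hat U(\theta_0)=\Omega^{-1/2}U+o_p(1),\qquad\Omega^{-1/2}\hat\Omega(\theta_0)\Omega^{-1/2}\xrightarrow{p}I_p .
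\end{equation}
This proves (i).

\emph{Step 2: the Jacobian.} Let $J=\hat V\hP'-a$. Then $EJ=b_P$ and $E[JJ']\preceq2(\Sigma+N)$. The pairs $(j,l)$ and $(l,j)$ use the same estimates, so
\[
\hat A-A=\Omega^{1/2}Q_1+Q_1'\Omega^{1/2}+Q_2,\qquad Q_1=\frac1{n_2}\sum_{j\ne l}\bar a'J_l,\qquad Q_2=\frac1{n_2}\sum_{j\ne l}J_j'J_l .
\]
In each block, an entry of $Q_1$ has conditional mean at most $\|\bar a'b\|$ in absolute value, and conditional variance at most $2\|\bar a'(\Sigma+N)\bar a\|/n$. Hence $Q_1=O_p(1)$. An entry of $Q_2$ has conditional mean at most $\|b\|^2$ in absolute value. By Lemma \ref{lem:bil}, its conditional variance is at most
\[
C\{\|b\|^2\|\Sigma+N\|/n+\|\Sigma+N\|_{\HS}^2/n^2\}=O_p(\omega^2).
\]
Hence $Q_2=O_p(\omega)$.

Equation (\ref{eq:Omega}) and $E(\xi_1'\xi_2)^2=\|\Sigma\|_{\HS}^2$ imply
\begin{equation}\label{eq:Oup}
\Omega\preceq\frac{\|\Sigma\|}nA+\frac{4\|\Sigma\|_{\HS}^2}{n^2}I .
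\end{equation}
Let $\chi=\|\Omega^{1/2}A^{-1}\Omega^{1/2}\|=\|A^{-1/2}\Omega A^{-1/2}\|$. Assumptions \ref{as:reg} and \ref{as:id} give
\[
\|\Lambda\|\le\frac\chi\omega\le\frac{\|\Sigma\|}{n\omega}+4\,\frac{\|\Sigma\|_{\HS}}{n\omega}\,\frac{\|\Sigma\|_{\HS}}{n\rho}\to0 .
\]
Consequently $\mathcal E=\Omega^{-1/2}(\hat A-A)\Lambda$ satisfies
\[
\|\mathcal E\|\le\|Q_1\|\,\|\Lambda\|+\|Q_1\|\,\chi/\omega+\|Q_2\|\,\|\Lambda\|/\omega=o_p(1).
\]
So $\hat A$ is invertible with probability tending to one, and $\Lambda^{-1}\hat A^{-1}\Omega^{1/2}=(I+\mathcal E)^{-1}$. Since $\hat\theta-\theta_0=\hat A^{-1}\hat U(\theta_0)$,
\[
\Lambda^{-1}(\hat\theta-\theta_0)=(I+\mathcal E)^{-1}\Omega^{-1/2}\hat U(\theta_0).
\]
With (\ref{eq:step1}), this proves the expansion, asymptotic normality and consistency.

\emph{Step 3: the variance estimator.} Let $F=\Gamma+G_1$, and let $H^{(i)}$ be the $i$th column of $\hat V\hP'$. Then
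\[
\bar u'\{\hat\Psi_{jl}(\hat\theta)-\hat\Psi_{jl}(\theta_0)\}=-\sum_{i=1}^p(\hat\theta-\theta_0)_i\,F_j'H^{(i)}_l .
\]
We have $EF=\bar au+b_P\bar u$, $M_F\preceq2(\Sigma+N)/\omega^2$ and $M_{H^{(i)}}\preceq2(\Sigma+N)$. Hence $q(F,H^{(i)})=O_p(1)$. By the second bound of Lemma \ref{lem:bil} and consistency, the displayed array has $\|\cdot\|_*$ norm $o_p(1)$. Inequality (\ref{eq:Qstab}) then gives $\Omega^{-1/2}\hat\Omega(\hat\theta)\Omega^{-1/2}\xrightarrow{p}I_p$. Multiplying by $(I+\mathcal E)^{-1}$ on the left and by its transpose on the right completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:sun}}

Here $\|\phi\|=1$ and $\|m\|\le1$, so $E\|\xi\|^4$, $\|a\|$ and $\|\Sigma\|_{\HS}$ are bounded. The expectation in (\ref{eq:AS}) is bounded too. Thus $c\le|A_S'u|\le C\|au\|$ for unit vectors $u$, and $\rho\ge c$.

Next, $u'Au=E[(u'a'V)(\tP'u)]\le C\|u'a'V\|_2$. It follows that $a'\Sigma_\epsilon a\succeq cI$. Hence $\omega^2\ge c/n$ and $\|\bar a\|\le C\sqrt n$. These bounds give Assumptions \ref{as:reg} and \ref{as:id}, and (\ref{eq:Oup}) gives $\|\Lambda\|=O(n^{-1/2})$.

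To build $\hat m$, split each training sample in two. Estimate $g_P$ on one half, and let $\check a$ be the average of $\phi(Z)\hP'$ over the other. Its conditional bias is $o_p(n^{-1/4})$ and its sampling error is $O_p(n^{-1/2})$, so $\|\check a-a\|=o_p(n^{-1/4})$. Project $\hat g_{\tP}(x)$ on the ball of radius $\|\check a\|+1$. Since $|g_{\tP}|=|a'm|\le\|a\|$, this does not increase its error, with probability tending to one. Set
\[
\hat m=\check a(\check a'\check a)^{-1}\hat g_{\tP},
\]
or $\hat m=0$ if the inverse does not exist. Then $\sup_x\|\Delta_m(x)\|=O_p(1)$, and
\[
a'(\hat m-m)=(a-\check a)'\hat m+(\hat g_{\tP}-g_{\tP})
\]
has $L_2$ norm $o_p(n^{-1/4})$. Also $\|\Delta\|_2=o_p(n^{-1/4})$.

From $G=\hat V\Delta'+\Delta_mR'$ we obtain $\|N\|_{\HS}\le\tr N=O_p(1)$ and
\[
\|a'Na\|\le O_p(1)\big\{\|\Delta\|_2^2+\|a'\Delta_m\|_2(E|R|^4)^{1/2}\big\}=o_p(1).
\]
Finally, $\|a'b\|\le\|a'\Delta_m\|_2\|\Delta\|_2=o_p(n^{-1/2})$ and $\|b\|^2\le O_p(1)\|\Delta\|_2^2=o_p(n^{-1/2})$. Since $\omega^2\ge c/n$, Assumption \ref{as:nuis} holds. \qed

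\subsection{Proof of Corollary \ref{cor:cat}}

Let $\Pi_0$ be the projection of $\mathbb R^K$ on the vectors with sum zero. Put $\Pi=\Pi_0\otimes I_p$ and $M_\Delta=E[\Delta_m\Delta_m']$.

\begin{lemma}\label{lem:cat}
Under Assumption \ref{as:cat}, with accuracy $(\delta,\eta_0,\eta)$ and $n\ge3$:
\begin{enumerate}
\item[(i)] $E[VV']\succeq c\Pi$, $E[VV'|X]\preceq C\Pi$, $\|\Sigma\|\le C$ and $\|\Sigma\|_{\HS}\le C\sqrt K$;
\item[(ii)] $c(A/n+KI/n^2)\preceq\Omega\preceq C(A/n+KI/n^2)$;
\item[(iii)] $\|N\|\le C(\delta^2+\eta^2)$, $\|b\|\le C\eta\delta$, and $|b'h|\le C\eta_0\delta\|h\|$ for $h\in\operatorname{range}(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $V=\sqrt K(\iota_Z-\pi)\otimes w$, so $E[VV'|X]=K(\operatorname{diag}\pi-\pi\pi')\otimes ww'$. The quadratic form of the first factor at $x\in\mathbb R^K$ is $\min_t\sum_zK\pi_z(x_z-t)^2$. That factor therefore lies between $\Pi_0/B$ and $B\Pi_0$. Since $R$ and $w$ are bounded and $E[ww']\succeq I/B$, (i) follows.

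The upper bound in (ii) comes from (\ref{eq:Oup}). For the lower bound, note that $\Sigma_\epsilon\succeq c\Pi$, $\Pi V=V$ and $\Pi a=a$. Hence $a'\Sigma_\epsilon a\succeq cA$. Also $\|V\|^2\ge K(1-\pi_Z)^2\ge K/(2B)^2$. For a unit vector $u$,
\[
E(u'\Psi_{12})^2=E[(u'\tP)^2\,V'\Sigma_\epsilon V]\ge cK\,E[\Var(W|X)(u'w)^2]\ge cK .
\]
Now use (\ref{eq:Omega}).

For (iii), $G=V\Delta'+\Delta_m\hat R'$, where $\hat R$ is bounded and $\|\Delta\|_2\le C\delta$. By (i), $N\preceq C(\delta^2\Pi+M_\Delta)$. The bounds on $b$ follow from $|b'h|\le\|h'\Delta_m\|_2\|\Delta\|_2$.
\end{proof}

The lemma gives
\[
n^2\omega^2\asymp n\rho+K\to\infty,\qquad\|\bar a\|^2\le C\min\{n,\ n^2\|A\|/K\}.
\]
Assumptions \ref{as:reg}(a)--(c) and \ref{as:id} follow. Since $\rho\le\|\Sigma\|\le C$, the first condition in (\ref{eq:suff}) also implies $K=o(n^2)$.

Expanding the inner product shows that $|\kappa_{12}|\le C(K1\{Z_1=Z_2\}+1)$. Hence $|a'V_1|=|E(\tP_2\kappa_{12}|D_1)|\le C$ and $E\kappa_{12}^4\le CK^3$. Moreover $\|\xi\|^2\le CK$. Therefore
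\[
E|\bar a'\xi|^4\le\frac C{\omega^2}E|\bar a'\xi|^2\le\frac{Cn^3}{n^2\omega^2},\qquad E(\xi'\Sigma\xi)^2\le CK^2,\qquad E(\xi_1'\xi_2)^4\le CK^3 .
\]
As $n^4\omega^4\ge cK^2$, Assumption \ref{as:reg}(d) holds.

The space $\mathcal H$ has dimension $Kp$, so $\|N\|_{\HS}\le\sqrt{Kp}\,\|N\|$. Assumption \ref{as:nuis}(a) thus follows from $\|N\|=o_p(1)$. Finally, $\|\bar a'b\|\le C\eta_0\delta\|\bar a\|$ and $\|b\|^2\le C\eta^2\delta^2$, so (\ref{eq:suff}) gives Assumption \ref{as:nuis}(b). \qed

\subsection{Proof of Corollary \ref{cor:eighth}}

The first stage implies $E(\tP'u|X,Z)=K^{-1/2}h_1(X)V'(\gamma\otimes u)$. Hence
\[
au=K^{-1/2}\Sigma_1(\gamma\otimes u),\qquad\Sigma_1=E[h_1(X)VV'] .
\]
The matrix $\Sigma_1$ does not depend on $\gamma$, and $c\Pi\preceq\Sigma_1\preceq C\Pi$. Chebyshev's inequality gives $|\Pi_0\gamma|^2/(Kr^2)\xrightarrow{p}1$. So $cr^2I\preceq A\preceq Cr^2I$ with probability tending to one.

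The matrix $M_\Delta$ is independent of $\gamma$ and has trace $\bar\eta^2$. Since $E[\gamma\gamma']=r^2I$,
\[
E[\tr(a'M_\Delta a)\mid M_\Delta]=\frac{r^2}K\tr(\Sigma_1M_\Delta\Sigma_1)\le\frac{Cr^2\bar\eta^2}K .
\]
The smallest admissible $\eta_0^2$ is at most $\tr(a'M_\Delta a)/\rho$. Markov's inequality now gives $\eta_0=O_p(\bar\eta/\sqrt K)$. Taking $\eta=\bar\eta$, the hypotheses of Corollary \ref{cor:cat} hold in joint probability.

It remains to condition on $\gamma$. If $Y_n\to0$ in joint probability, then $E[\min(1,|Y_n|)|\gamma]\to0$ uniformly over sets of values of $\gamma$ whose probability tends to one. Thus Corollary \ref{cor:cat} applies along every sequence of values from such sets. Its conclusions hold uniformly over those sets, and we can integrate over $\gamma$. On those sets $\|\Lambda\|\le Cs_n$, by Lemma \ref{lem:cat}(ii).

In the special case, $s_n\asymp n^{-1/2}$ and the minimum in the rate condition has order $n^{-1/4}$. \qed

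\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{Step 1: the upper bound.} Every entry of $\hat U(\theta_0)$ or $\hat A$ has the form $n_2^{-1}\sum_{j\ne l}F_j'H_l$, where $F$ and $H$ are columns of $\hat V\hat R'$. By Lemma \ref{lem:cat}, each such column satisfies $\|M_F\|\le C$ and $\|EF\|\le C(r+\eta\delta)$. Lemma \ref{lem:bil} bounds the variance of each entry by $C\{(r^2+\eta^2\delta^2)/n+K/n^2\}$. The means are
\[
E\hat U(\theta_0)=a'b_\epsilon+b_P'b_\epsilon,\qquad E\hat A-A=a'b_P+b_P'a+b_P'b_P,
\]
and both have norm at most $C(r\eta_0\delta+\eta^2\delta^2)$. Since $\eta^2\delta^2/n\le\eta^4\delta^4+n^{-2}$,
\[
E|\hat U(\theta_0)|^2+E\|\hat A-A\|^2\le Cr^4(s_n+\beta_n)^2 .
\]
If $\|\hat A-A\|\le r^2/2$, then $|\hat\theta-\theta_0|\le2|\hat U(\theta_0)|/r^2$. The complementary event has probability at most $C(s_n+\beta_n)^2$. Projection does not increase the error and bounds it by $2B$. This proves the upper bound in (i).

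\emph{Step 2: a family of laws.} Take $\hat g_y=0$, $\hat g_W=1/2$ and $\hat\pi_z=1/K$. Let the nonconstant coordinates of $w$ be independent random signs, independent of all other variables, so that $E[ww']=I$. Let another coordinate $X^*$ of $X$ be uniform on $[0,1]$, and set any remaining coordinates to zero.

Cut $[0,1]$ into $n^3$ equal intervals. Let $\zeta=\zeta(X^*)\in\{-1,1\}$ be constant on each half of each interval, with opposite values on the two halves. Then $E\zeta=0$.

Put $S=2W-1$, and let $y\in\{-1,1\}$. Write $\langle\gamma,\nu\rangle=K^{-1}\sum_z\gamma_z\nu_z$. Take $\gamma,\nu\in\mathbb R^K$ with sum zero and $\langle\nu,\nu\rangle=1$, and scalars $e\ge0$, $t$, $d_S$, $d_y$. Given $X$, let $(Z,S,y)$ have the following density with respect to the uniform law:
\begin{equation}\label{eq:family}
(1+e\zeta\nu_Z)(1+\mu_SS+\mu_yy),\qquad\mu_S=\gamma_Z+d_S\zeta,\qquad\mu_y=t\gamma_Z+d_y\zeta .
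\end{equation}
All our choices will satisfy
\begin{equation}\label{eq:small}
|t|\le1,\qquad e\max_z|\nu_z|\le\tfrac12,\qquad|\mu_S|+|\mu_y|\le\tfrac35 .
\end{equation}

Given $(X,Z)$, the means of $S$, $y$ and $Sy$ are $\mu_S$, $\mu_y$ and $0$. Since $\mu_y-t\mu_S$ depends only on $X$, model (\ref{eq:model}) holds with $\theta_0=(2t,0,\dots,0)'$. Moreover $E(\epsilon^2|X,Z)=1+t^2-(\mu_y-t\mu_S)^2\ge1/2$ and $\Var(W|X)\ge1/8$. Thus Assumption \ref{as:cat} holds. Direct calculation, using $E\zeta=0$, gives
\begin{equation}\label{eq:calc}
\begin{gathered}
E(S|X)=\zeta\{d_S+e\langle\gamma,\nu\rangle\},\qquad E(y|X)=\zeta\{d_y+te\langle\gamma,\nu\rangle\},\\
a=\frac{\gamma-e^2\langle\gamma,\nu\rangle\nu}{2\sqrt K}\otimes I_p,\qquad M_\Delta=\frac{e^2\nu\nu'}K\otimes I_p .
\end{gathered}
\end{equation}

We shall construct pairs of priors on $\mathcal P(\hat g)$ under which $t$ takes constant values $t_0$ and $t_1$. Suppose that the two mixture laws of the sample are within $1/2$ in total variation. Any test between them then has errors summing to at least $1/2$. Hence every estimator errs by at least $|t_1-t_0|$ with probability at least $1/4$, under some law in $\mathcal P(\hat g)$.

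\emph{Step 3: the sampling terms.} Take $e=d_S=d_y=0$. For $k\le\lfloor K/2\rfloor$, let $\gamma_{2k-1}=-\gamma_{2k}=\varrho\sigma_k$, where the $\sigma_k$ are independent random signs. Put $\gamma_K=0$ if $K$ is odd. Choose $\varrho>0$ so that $\langle\gamma,\gamma\rangle=4r^2$. Then $\varrho^2\le6r^2\le1/16$, $A=r^2I$, the nuisance errors vanish, and (\ref{eq:small}) holds for $0\le t\le1$. Let KL be the Kullback--Leibler divergence of the mixture at $t$ from the mixture at $0$.

Suppose first that $nr^2\ge K$. For fixed $\sigma$, the $\chi^2$ divergence for one observation is at most $t^2\varrho^2/(1-\varrho)$. By convexity, $\mathrm{KL}\le Cnr^2t^2\le Ct^2/s_n^2$.

Suppose next that $nr^2<K$. Condition on all the $(X_i,Z_i)$, whose law depends on neither $t$ nor $\sigma$. Different pairs of categories are then independent under each mixture. Consider a pair that contains $\ell$ observations, and reverse the signs of $(S,y)$ in its even category. Its mixture density with respect to the uniform law is
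\[
L_t=E_\sigma\prod_{i=1}^\ell\{1+\sigma\varrho(S_i+ty_i)\}.
\]
Under the uniform law, $E[L_tL_{\bar t}]=E_\sigma\{1+\sigma\varrho^2(1+t\bar t)\}^\ell$. Using $(1+t^2)^j-1\le2^jt^2$, we get
\[
E(L_t-L_0)^2=\sum_{j\ge2,\ j\text{ even}}\binom\ell j\varrho^{2j}\{(1+t^2)^j-1\}\le2t^2\varrho^4\ell(\ell-1)(1+2\varrho^2)^{\ell-2}.
\]
The arithmetic--geometric mean inequality gives $L_0\ge(1-\varrho^2)^{\ell/2}$. The $\chi^2$ divergence for this pair is therefore at most $3t^2\varrho^4\ell(\ell-1)(1+4\varrho^2)^{\ell-2}$. As $\ell$ is binomial with parameters $n$ and $2/K$, the mean of this bound is at most $3t^2\varrho^4(2n/K)^2\exp(8n\varrho^2/K)$. Summing over pairs yields $\mathrm{KL}\le Ct^2n^2r^4/K\le Ct^2/s_n^2$.

In both cases, take $t=c\min\{1,s_n\}$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/2$. This gives the lower bound $c\min\{1,s_n\}$.

\emph{Step 4: hiding the nuisance errors.} Now draw the sign of $\zeta$ independently and uniformly on each of the $n^3$ intervals. With probability at least $1-1/n$, the $X_i^*$ lie in different intervals. Given such covariates, the observations are independent under the mixture. Each has as its density the average of (\ref{eq:family}) over $\zeta=\pm1$, namely
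\[
1+(\gamma_Z+ed_S\nu_Z)S+(t\gamma_Z+ed_y\nu_Z)y .
\]
Two such mixtures are therefore within $1/n$ in total variation whenever they share the vectors
\begin{equation}\label{eq:match}
\gamma+ed_S\nu\qquad\text{and}\qquad t\gamma+ed_y\nu .
\end{equation}

For $K\ge3$, let $\varphi_1$ and $\varphi_2$ list $\sqrt2$ times the real and imaginary parts of the $K$th roots of unity. They have sum zero and are orthonormal for $\langle\cdot,\cdot\rangle$. Every combination of them with unit norm has entries bounded by $\sqrt2$. For $K=2$, put $\varphi_1=(1,-1)'$. In the next two steps $e\le1/4$, $d\le1/8$ and $r\le1/20$. This makes $|\gamma_z|\le0.16$ and $|d_S|,|d_y|\le0.14$, so (\ref{eq:small}) holds.

\emph{Step 5: the term $\eta_0\delta/r$.} Let $e=\eta_0/4$, and let $d$ be the largest number in $[0,\delta/8]$ with $ed\le2r$. Take
\[
\nu=\varphi_1,\qquad\gamma=\frac{2r\varphi_1}{1-e^2},\qquad d_S=-\frac{2re}{1-e^2},\qquad d_y=-\frac d{1-e^2},\qquad t=\frac{ed}{2r}.
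\]
By (\ref{eq:calc}), $E(S|X)=0$, $E(y|X)=-d\zeta$, $A=r^2I$ and $\|M_\Delta\|=e^2$. So these laws lie in $\mathcal P(\hat g)$.

The vectors (\ref{eq:match}) equal $2r\varphi_1$ and $0$. They are the same for the law with $\gamma=2r\varphi_1$ and all four scalars zero, which also lies in $\mathcal P(\hat g)$. The two values of $t$ differ by $\min\{1,\eta_0\delta/(64r)\}$.

\emph{Step 6: the term $\eta^2\delta^2/r^2$.} If $K=2$, then $\eta=\eta_0$ and Step 5 already covers this term after truncation at one. Let $K\ge3$. Put $e=\eta/4$, and again let $d$ be the largest number in $[0,\delta/8]$ with $ed\le2r$. Define $\vartheta\in[0,\arctan1]$ by $\tan\vartheta=ed/(2r)$. Consider the two choices
\begin{gather*}
\gamma=2r(\varphi_1\cos\vartheta\pm\varphi_2\sin\vartheta),\qquad\nu=\varphi_2\cos\vartheta\mp\varphi_1\sin\vartheta,\\
d_S=\mp d,\qquad d_y=d,\qquad t=\pm\tan^2\vartheta .
\end{gather*}
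Here $\langle\gamma,\nu\rangle=0$. By (\ref{eq:calc}), $A=r^2I$, $\|M_\Delta\|=e^2$ and $M_\Delta a=0$, and both regression errors are at most $d$. So the accuracy is $(\delta,0,\eta)$, and both sets of laws lie in $\mathcal P(\hat g)$.

For either sign, the vectors (\ref{eq:match}) equal
\[
\frac{2r}{\cos\vartheta}\,\varphi_1\qquad\text{and}\qquad\frac{2r\sin\vartheta}{\cos^2\vartheta}\,\varphi_2 .
\]
The two values of $t$ differ by $2\min\{1,\eta\delta/(64r)\}^2$. Steps 3, 5 and 6 together prove the lower bound in (i).

\emph{Step 7: part (ii).} On $\mathcal P(\hat g)$, the three conditions in (\ref{eq:suff}) read
\[
nr^2/\sqrt K\to\infty,\qquad\eta_0\delta=o(rs_n),\qquad\eta^2\delta^2=o(r^2s_n).
\]
These follow from (A). Lemma \ref{lem:cat}(ii) gives $\|\Lambda\|\le Cs_n$. Corollary \ref{cor:cat} therefore yields (B), with $\check\theta=\hat\theta$.

Conversely, assume (B), and take the $\hat g$ of Step 2. By Step 3, consistency forces $s_n\to0$. Suppose that $\beta_n\ge cs_n$ along a subsequence. Steps 5 and 6 then give two priors whose mixtures are within $1/n$ in total variation, with $t_1-t_0\ge cs_n$ for a possibly smaller $c$.

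Let $\mathcal A_n$ be the event that the first coordinate of $\check\theta$ is at most $t_0+t_1$. Under the first prior, choose a law that minimizes the probability of $\mathcal A_n$. Under the second, choose one that maximizes it. Along these two sequences, the first coordinate of $\check\theta$ is asymptotically normal about $2t_0$ and $2t_1$ respectively, with scale $O(s_n)$. Hence the probability of $\mathcal A_n$ has lower limit above $1/2$ under the first mixture, and upper limit below $1/2$ under the second. This contradicts the total variation bound. Thus $\beta_n/s_n\to0$. \qed

\end{document}
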